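\documentclass[11pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The cost of hyperplane cuts in adaptive covering of input domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalization bounds based on covering the input domain depend on the radius of the cells into which a model divides that domain. A common way to produce small cells is to cut the domain recursively by hyperplanes. We ask how many more cells this needs than an unrestricted partition. Let the domain be the unit $d$-ball, and let $\gamma$ be the root-mean-square distance from a uniform input to the center of its cell. For small $\gamma$, the best unrestricted partition has $\Theta(\gamma^{-d})$ cells, with constants independent of $d$, while a cubic grid loses a factor exponential in $d$. We show that for every $\gamma\le d^{-1/2}$, the best binary tree of hyperplane cuts has between $c\,d(\log d)^{-28}\gamma^{-d}$ and $C\,d\,\gamma^{-d}$ cells. Thus hyperplane cuts cost a factor of $d$, up to logarithms. Equivalently, the best tree-structured quantizer with hyperplane tests loses $(1+o(1))\log_2 d$ bits per vector. When every cell must fit in a ball of radius $\gamma\le 1/d$, we show that $C d^3(\log d)\gamma^{-d}$ cells suffice.
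\end{abstract}

\section{Introduction}

If a target function and a network are Lipschitz, the error at an input is controlled by the error at a nearby training point and the distance between the two. A partition of the input domain into small cells therefore gives a generalization bound. Hwang \cite{hwang} develops this idea for the partition induced by a network. He relates the cell radius to the number of parameters through an oracle that splits each cell by a binary tree of hyperplanes, at a cost of $d+1$ parameters per cut.

Such a tree is more rigid than a covering by balls. Every cut runs through the whole of its cell, and all later cuts must respect it. We ask what this rigidity costs when the cuts are chosen as well as possible.

A \emph{cutting tree} is a finite binary tree of convex cells in which every internal cell is split by one hyperplane. Unless stated otherwise, its root is the unit ball $B_d$. Let $X$ be uniform on the root, let $\ell$ be the leaf containing $X$, and let $c_\ell$ be the centroid of that leaf. The \emph{RMS radius} of the tree is $(\E\|X-c_\ell\|^2)^{1/2}$. We write $N_d(\gamma)$ for the least number of leaves of a cutting tree with RMS radius at most $\gamma$. We write $N_d^\infty(\gamma)$ for the least number when each leaf must lie in a ball of radius $\gamma$.

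\subsection{Contributions}

Throughout, $c$ and $C$ denote positive absolute constants.

$\bullet$ We prove that $N_d(\gamma)\ge c\,d(\log d)^{-28}\gamma^{-d}$ for all $\gamma\le d^{-1/2}$ (Theorem \ref{lower}). Nothing is assumed about the depth of the tree, the balance of its cuts, or the shapes of its cells.

$\bullet$ We construct trees showing that $N_d(\gamma)\le C\,d\,\gamma^{-d}$ in the same range (Theorem \ref{upper}). The loss therefore does not accumulate as $\gamma\to0$.

$\bullet$ For the enclosing radius, we prove that $N_d^\infty(\gamma)\le Cd^3(\log d)\gamma^{-d}$ for $\gamma\le1/d$ (Proposition \ref{enclosing}). We do not determine the exponent of $d$ in this case.

\medskip
Section \ref{sec:related} reviews earlier work. Section \ref{sec:main} proves the lower bound, and Section \ref{sec:oracle} gives the constructions. Section \ref{sec:impact} draws consequences for parameter counts and quantization, and Section \ref{sec:discussion} describes what remains open.

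\section{Related works}\label{sec:related}

Unrestricted partitions are well understood. If $N$ is the least number of cells with RMS radius $\gamma$, Zador's bounds \cite{zador} place $\lim_{\gamma\to0}N\gamma^d$ between $(d/(d+2))^{d/2}$ and $\Gamma(1+2/d)^{d/2}$. For $d\ge2$ both numbers lie in $[1/e,1]$. For the enclosing radius, the corresponding limit lies between $cd$ \cite{cfr} and $Cd\log d$ \cite{rogers}.

Tree-structured quantizers are surveyed by Gray and Neuhoff \cite{gray}. Neuhoff and Lee \cite{neuhoff} study the loss caused by cell shape in the usual designs. A cubic grid is a cutting tree, and it has $N\gamma^d=(\pi e/6)^{d/2+o(d)}$ for small $\gamma$. We know of no earlier bound for cutting trees that is subexponential in $d$ uniformly as $\gamma\to0$. Nor do we know of a lower bound separating them from unrestricted partitions by a factor that grows with $d$.

The successive encoders of Venkataramanan, Sarkar and Tatikonda \cite{sparc} and of No and Weissman \cite{crom} use multiway tests. They approach the Gaussian distortion-rate function at a fixed rate. At polynomial complexity their gap is of order $\log\log d/\log d$ per coordinate, whereas the effect studied here has order $(\log d)/d$. Successive hyperplane cuts also appear in convex geometry \cite{bezdek,canete} and in random projection trees \cite{dasgupta}.

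Several of our tools are borrowed. The construction adapts ball carving \cite{charikar} and cap carving \cite{andoni}, in the paraboloid coordinates used for random polytopes \cite{schreiber}. Studying a convex body through a noisy Gaussian observation is the idea behind stochastic localization \cite{eldan}. Counting caps through the volumes of polar sets follows Arya, Arya, da Fonseca and Mount \cite{arya}. We also use the localization method of Lov\'asz and Simonovits \cite{ls}, in the form given by Klartag \cite{klartag}.

\section{Main results}\label{sec:main}

The lower bound assigns to each cut a slope, which is roughly the reciprocal of the thickness of its smaller side. Steep cuts make the leaves thin, and so increase their number (Lemma \ref{cost}). Gentle cuts can be predicted from a noisy copy of the input, so they do little to separate nearby leaves (Lemma \ref{gentle}). A count of caps then shows that the two largest slopes on a typical path have product almost $d$ (Proposition \ref{two}).

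We write $|\cdot|$ for volume in the relevant dimension, $\kappa_d=|B_d|$, and $B(x,r)$ for a ball. Entropy and differential entropy are $H$ and $h$, in natural logarithms. We use the following known facts.

\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{prekopa}. In particular, the distribution and survival functions of a log-concave density on $\R$ are log-concave.
\item[(F2)] If the uniform law on $K\subset\R^d$ has covariance $\Sigma$, then $|K|\le\kappa_d(d+2)^{d/2}\sqrt{\det\Sigma}$. This is the affine form of the fact that balls minimize the second moment at given volume.
\item[(F3)] A probability measure with log-concave density relative to $N(y,tI)$ is the image of $N(y,tI)$ under a $1$-Lipschitz map \cite{caffarelli}. Hence it satisfies $\E|g-\E g|\le C\sqrt t\,\E\|\nabla g\|$. By Gaussian concentration, conditioning it on an event of probability $p$ moves its mean by at most $\sqrt{2t\log(1/p)}$.
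\item[(F4)] Convex bodies $K\subset\R^k$ satisfy $|K-K|\le4^k|K|$ \cite{rs}. Symmetric convex bodies $T\subset\R^k$ satisfy $|T||T^\circ|\ge(c/k)^k$, where $T^\circ$ is the polar \cite{bm}.
\item[(F5)] Let $U\subset\R^d$ be open and convex, and let $\int_U f=0$ and $\int_U(1+\|x\|)|f|<\infty$. Then Lebesgue measure on $U$ is a mixture of \emph{needles}, almost all of which integrate $f$ to zero. A needle is a point mass or a measure with a log-concave density on an interval of a line \cite{klartag}.
\end{itemize}

\subsection{Cost and information of a cut}

Fix a cutting tree with $N$ leaves and RMS radius at most $\gamma\le d^{-1/2}$, and put $\theta=N\gamma^d$. We may assume that all cells have positive volume and that $\theta\le d$. Rescale the root to $\Omega=B(0,R)$ with $R=\sqrt d/\gamma\ge d$, so that $\E\|X-c_\ell\|^2\le d$.

Put $V=\kappa_dd^{d/2}$. Then $N/|\Omega|=\theta/V$, and
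\begin{equation}\label{entropy}
h(X\mid\ell)=\log|\Omega|-H(\ell)\ge\log V-\log\theta .
\end{equation}
With (F2) this gives $\theta\ge1/e$, which settles bounded $d$. From now on $d$ is large.

Stirling's formula gives $V\ge(2\pi e)^{d/2}/\sqrt{4d}\ge2^d$. Therefore
\begin{equation}\label{kl}
\E\,\mathrm{KL}\big(\mathrm{law}(X\mid\ell)\,\|\,N(c_\ell,I)\big)\le\tfrac d2\log(2\pi e)-h(X\mid\ell)\le2\log d .
\end{equation}
Let $Z\sim N(0,I)$ be independent of $X$, and let $\tilde Y=X+Z/\sqrt d$. We have $h(\tilde Y)\ge h(X)$ and $h(\tilde Y\mid\ell)\le\frac d2\log(2\pi e(1+1/d))$. Hence
\begin{equation}\label{fine}
H(\ell\mid\tilde Y)=H(\ell)-h(\tilde Y)+h(\tilde Y\mid\ell)\le3\log d .
\end{equation}

\subsubsection{The slope of a cut}

Let $K_u$ be the cell of a node $u$, and let $w_u=\PP(X\in K_u)$. The \emph{light child} $u^+$ of an internal node is the child of smaller volume, with ties broken arbitrarily. The other child is \emph{heavy}. Up to a null set,
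\[
K_{u^+}=K_u\cap\{\langle n_u,x\rangle\ge b_u\},\qquad\|n_u\|=1,\qquad q_u:=|K_{u^+}|/|K_u|\le\tfrac12 .
\]
Let $f_u$ be the density of $\langle n_u,X\rangle-b_u$ given $X\in K_u$.

To avoid charging twice for the same thin direction, we attach a subspace $E_u$ to each node, starting from $\{0\}$ at the root. Let $\Pi_u$ and $\Pi_u^\perp$ project onto $E_u$ and $E_u^\perp$. The \emph{slope} of $u$ is
\[
\lambda_u=\alpha_uf_u(0)/q_u,\qquad\text{where }\alpha_u=\|\Pi_u^\perp n_u\| .
\]
Call $u$ \emph{marked} if $\lambda_u\ge d^{-1/2}$. The light child of a marked node receives the subspace $E_u+\R n_u$. Every other child inherits $E_u$.

When $\alpha_u>0$, put $e_u=\Pi_u^\perp n_u/\alpha_u$ and $T_u=(\langle n_u,X\rangle-b_u)/\alpha_u$. Then $T_u$ equals $\langle e_u,X\rangle$ plus an affine function of $\Pi_uX$. Given $X\in K_u$,
\begin{equation}\label{tail}
\PP(T_u\ge t)\le q_ue^{-\lambda_ut}\quad(t\in\R),\qquad\text{$T_u$ has density at most $2q_u\lambda_u$ on $[0,\infty)$.}
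\end{equation}
The first bound is the tangent inequality at $0$ for the log-concave survival function. The second holds because the ratio of the density to the distribution function is nonincreasing, and the distribution function is at least $1/2$ at $0$.

For a leaf $\ell$, let $S(\ell)$ be the set of marked nodes at which its path takes the light child. The vectors $e_u$, $u\in S(\ell)$, form an orthonormal basis of $E_\ell$. We order them along the path and extend them to an orthonormal basis of $\R^d$.

\subsubsection{Steep cuts produce thin cells}

Let $\Sigma$ be the covariance of the leaf $\ell$ in this basis. Then $\det\Sigma=\prod_ir_i$, where $r_i$ is the mean-square error of the best affine prediction of coordinate $i$ from the preceding ones. For a coordinate $e_u$ with $\lambda_u\ge e$ we use $r_i\le\E[T_u^2\mid\ell]$. For all other coordinates we use $\log r_i\le\Sigma_{ii}-1$. This gives
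\[
\log\det\Sigma\le\operatorname{tr}\Sigma-d+\sum_{u\in S(\ell),\ \lambda_u\ge e}\big(1+\log\E[T_u^2\mid\ell]\big).
\]
By (\ref{tail}), $\E[T_u^2\mid X\in K_{u^+}]\le2/\lambda_u^2$. Applying Jensen's inequality within each $K_{u^+}$, we obtain
\[
\E\log\det\Sigma\le-2\,\E\sum_{u\in S(\ell)}(\log\lambda_u-1)_+ .
\]
By (F2), $h(X\mid\ell)\le\log V+1+\frac12\E\log\det\Sigma$. Comparing with (\ref{entropy}) proves part (a) of the lemma below.

Cuts of smaller slope also have a cost, because a Gaussian law has no sharp edge. Expand the left side of (\ref{kl}) by the chain rule in the same basis. The term for $e_u$ is the divergence of the law of $T_u$, given $(\ell,\Pi_uX)$, from some $N(m,1)$. Average it over $X\in K_{u^+}$. By joint convexity, the average is at least the divergence $k_u$ of the law of $T_u$, given $X\in K_{u^+}$, from a mixture of the laws $N(m,1)$. Thus
\[
\sum_{u\text{ marked}}w_uq_uk_u\le2\log d .
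\]

Let $a_0,a_1,a_2$ be the masses that this law of $T_u$ gives to $[-1,0)$, $[0,1)$, $[1,2)$. Let $a_0',a_1',a_2'$ be the masses for the mixture. By (\ref{tail}),
\[
a_0=0,\qquad a_1\ge\tfrac12\min(\lambda_u,1),\qquad a_2\le4a_1 .
\]
For a single Gaussian $N(m,1)$, shifting the density gives $a_2'\ge e^{m-3/2}a_1'$ and $a_0'\ge e^{-m-1/2}a_1'$. Considering $m\ge5$ and $m<5$ separately, we get $a_1'\le a_2'/32+e^6a_0'$. This inequality passes to mixtures. Since $\sum_j(\sqrt{a_j}-\sqrt{a_j'})^2\le k_u$,
\[
a_1\le2a_1'+2k_u\le a_2/8+Ck_u\le a_1/2+Ck_u .
\]
Hence $k_u\ge c\min(\lambda_u,1)$, and we have proved the following.

\begin{lem}\label{cost}
\emph{(a)} $\log\theta\ge\E\sum_{u\in S(\ell)}(\log\lambda_u-1)_+-1$.

\emph{(b)} $\E\sum_{u\in S(\ell)}\min(\lambda_u,1)\le C\log d$. In particular, $\E\dim E_\ell\le C\sqrt d\log d$. \qed
\end{lem}

\subsubsection{Gentle cuts are predictable}

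For $s>0$, let an observer at node $u$ see $Y_u=X+\sqrt s\,\Pi_u^\perp Z$. Write $\mu_{u,y}$ for the law of $y+\sqrt s\,\Pi_u^\perp Z$. If $X$ is uniform on $K$, then $Y_u$ has density $\mu_{u,y}(K)/|K|$ at $y$. Given $X\in K_u$, the posterior probability of a child $v$ is therefore
\begin{equation}\label{posterior}
p_v=\mu_{u,Y_u}(K_v)/\mu_{u,Y_u}(K_u).
\end{equation}
Let $H_u(s)$ be the conditional entropy of the child, given $Y_u$ and the event $X\in K_u$. It vanishes if $\alpha_u=0$. We fix $1\le s\le d$ and $A\ge1$, and bound the sum of $w_uH_u(s)$ over the nodes of slope at most $A$.

\emph{A one-dimensional predictor.} Put $T=T_u/\sqrt s$, $\lambda=\sqrt s\,\lambda_u$ and $\beta=1+2\lambda$. From $Y_u$ one can compute $O=T+\langle e_u,Z\rangle$. Predict the light child with odds $\exp(\beta O-\beta^2/2)$. Averaged over $Z$, the logarithmic loss is at most $e^{\beta T}$ when $T<0$, and at most $\log(1+e^{\beta^2-\beta T})$ when $T\ge0$. By (\ref{tail}), the first case contributes at most
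\[
q_u\int_0^\infty\beta e^{-\beta t}(e^{\lambda t}-1)\,dt\le q_u\lambda .
\]
The second contributes at most $2e^9q_u\lambda$ if $\lambda\le1$, and at most $10q_u\lambda^2$ if $\lambda\ge1$. Conditional entropy is at most the loss of any predictor, so
\begin{equation}\label{oned}
H_u(s)\le Cq_u(\sqrt s\,\lambda_u+s\lambda_u^2).
\end{equation}
For $\lambda_u\le A$ this is at most $CsA^2q_u\min(\lambda_u,1)$. By Lemma \ref{cost}(b), the marked nodes contribute at most $CsA^2\log d$ to our sum.

\emph{Unmarked nodes.} There may be arbitrarily many of these on a path, so we compare them with (\ref{fine}). For an unmarked node, (\ref{oned}) gives $H_u(s)\le Cq_u$. Hence $\E[\log(1/p_v)\mid X\in K_v]\le C$ for both children $v$. Apply Lemma \ref{regular} below to the log-concave functions $F(y)=\mu_{u,y}(K_u)$ and $G(y)=\mu_{u,y}(K_v)$. With $p=p_{u^+}$, and expectations conditional on $X\in K_u$, it gives
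\begin{equation}\label{bayes}
H_u(s)\le C\sum_v\E\big[p_v\min(\log(1/p_v),1)\big]\le C\,\E\min(p,1-p).
\end{equation}

Let $Y'$ and $p'=p'(Y')$ be the observation and posterior at noise variance $1/d$. We may generate $Y_u$ by adding independent Gaussian noise to $Y'$, so that $p=\E[p'\mid Y_u]$. Fix $\Pi_uX$ and work in the resulting translate of $E_u^\perp$.

Differentiating (\ref{posterior}) gives $\nabla p'_v=d\,p'_v(m_v-m_u)$, where $m_v$ and $m_u$ are the posterior means of $X$ in $K_v$ and $K_u$. Apply (F3) to the less probable child. We get $\|\nabla p'\|\le2\sqrt d\,\mathrm H(p')$, where $\mathrm H$ is the binary entropy. By (F1), the law of $Y'$ given $Y_u$ satisfies (F3) with $t\le s$. Therefore
\begin{equation}\label{scale}
\E\min(p,1-p)\le\E\min(p',1-p')+\E|p'-p|\le C\sqrt{sd}\,H_u(1/d).
\end{equation}
Finally, $\tilde Y$ is also obtained from $Y'$ by adding independent noise. The chain rule and (\ref{fine}) thus give $\sum_uw_uH_u(1/d)\le3\log d$. Combining this with (\ref{bayes}) and (\ref{scale}) completes the bound.

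\begin{lem}\label{gentle}
For $1\le s\le d$ and $A\ge1$,
$\ \sum_{u:\lambda_u\le A}w_uH_u(s)\le C(\sqrt{sd}+sA^2)\log d$. \qed
\end{lem}

\subsection{Lower bound on the number of cells}

Put $\omega=\log d$. Let $\lambda_{(1)}\ge\lambda_{(2)}$ be the two largest entries of the list consisting of $1$, $1$ and the slopes $\lambda_u$, $u\in S(\ell)$. Fix thresholds
\begin{equation}\label{thresholds}
A_1\ge\sqrt d,\qquad A_2\ge1,\qquad A_1A_2=d/\omega^{14}.
\end{equation}
We show that the event $\mathcal T=\{\lambda_{(1)}\le A_1,\ \lambda_{(2)}\le A_2\}$ is unlikely. Set
\begin{equation}\label{schoice}
s=\frac{d}{A_2^2\omega^6},\qquad\text{so that}\qquad\omega^{22}\le s\le d,\qquad\frac{A_1}{\sqrt{sd}}=\omega^{-11}.
\end{equation}
Call a node \emph{steep} if its slope exceeds $A_2$. A path \emph{turns} at $u$ if $u$ is steep and the path takes its light child. On $\mathcal T$ the path turns at most once, at a node of slope at most $A_1$.

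\subsubsection{Typical inputs}

Let $Y=X+\sqrt s\,Z$. Since $Y_u=\Pi_uX+\Pi_u^\perp Y$, the measure $\mu_u:=\mu_{u,Y_u}$ depends only on $Y$ and $\Pi_uX$. It is supported on the flat $F_u=X+E_u^\perp$.

Formula (\ref{posterior}) now defines $p_v$ at every node, whether or not that node contains $X$. When its denominator is zero we put $p_v=1/2$. Let $\pi(v)$ be the product of these probabilities along the path from the root to $v$, omitting the edges that leave steep nodes. For steep $u$, let $K_u'$ be the part of $K_u$ on which $T_u\ge-d/\lambda_u$. By (\ref{tail}), $|K_u'|\le e^d|K_{u^+}|$.

Let $\mathcal G$ be the event that $\mathcal T$ and the following conditions hold.
\begin{itemize}
\item[(i)] $\|X-c_\ell\|\le\omega\sqrt d$, $\ \|Y-X\|\le\sqrt{2sd}$, $\ \dim E_\ell\le d^{3/4}$, and $\pi(\ell)\ge e^{-d}$.
\item[(ii)] If the path turns at $u$, then $\mu_u(K_u')\le e^{2d}\mu_u(K_{u^+})$.
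\item[(iii)] If the path turns at $u$, then $K_\ell\cap B(c_\ell,\omega\sqrt d)\cap F_u$ has volume at least $1$ in $F_u$.
\end{itemize}
Lemma \ref{gentle} gives $\E\log(1/\pi(\ell))\le Cd/\omega^2$. Together with Lemma \ref{cost}(b) and the inequalities of Markov and Chebyshev, this shows that (i) fails with probability at most $C/\omega^2$.

The formula for the density of $Y_u$ gives
\[
\E\big[\mu_u(K_u')/\mu_u(K_{u^+})\mid X\in K_{u^+}\big]\le|K_u'|/|K_{u^+}|\le e^d .
\]
The cells $K_{u^+}$ entered at a first turn are disjoint. So $\mathcal T$ holds and (ii) fails with probability at most $e^{-d}$.

By Fubini's theorem, the points of one leaf at which $\mathcal T$ and (i) can hold while (iii) fails have volume at most $(2\omega\sqrt d)^{d^{3/4}}$. Since $N/|\Omega|\le d\,2^{-d}$, their total probability is exponentially small. Hence
\begin{equation}\label{typical}
\PP(\mathcal T)\le\PP(\mathcal G)+C/\omega^2 .
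\end{equation}

\subsubsection{Counting the cells near an observation}

Regard $\mathcal G$ as a set of pairs $(x,y)$, and let $\mathcal G_y$ be its section at $y$. This section is empty unless $\|y\|\le R+2d\le3R$. The joint density of $(X,Y)$ therefore gives
\begin{equation}\label{sections}
\PP(\mathcal G)=\frac1{|\Omega|}\int N(y,sI)(\mathcal G_y)\,dy\le3^d\sup_yN(y,sI)(\mathcal G_y).
\end{equation}
Fix $y$, and let $x$ have law $\mu=N(y,sI)$. Then $\mu_u$ is the conditional law of $x$ given $\Pi_ux$. If $\dim E_\ell\le d^{3/4}$, bounding the Gaussian density by its maximum gives
\[
\mu_\ell\big(B(c_\ell,\omega\sqrt d)\big)\le(C\omega)^ds^{-(d-d^{3/4})/2}\le\varepsilon:=\omega^{2d}s^{-d/2}.
\]

For each $x$, consider a random walk down the tree. It takes the heavy child at steep nodes and follows the probabilities $p_v$ at other nodes. Let $\pi(\ell\mid v)$ be the probability that the walk started at $v$ ends at the leaf $\ell$. These probabilities sum to one, and $\pi(\ell\mid v)$ depends on $x$ only through $\Pi_\ell x$.

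Suppose $x\in\mathcal G_y\cap K_\ell$, and the path from $v$ to $\ell$ has no turn. Then $1\le e^d\pi(\ell\mid v)$ and $x\in B(c_\ell,\omega\sqrt d)$. Condition on $\Pi_\ell x$, and then sum over the leaves with $\dim E_\ell\le d^{3/4}$. Taking $v$ to be the root, or the light child of a steep node, we obtain
\begin{equation}\label{kraft}
\mu(\mathcal G_y\cap\{\text{no turn}\})\le e^d\varepsilon,\qquad\mu_u(\mathcal G_y\cap K_{u^+})\le e^d\varepsilon\quad(u\text{ steep}).
\end{equation}
We split $\mathcal G_y$ into three parts and show that each has $\mu$-measure at most $4^{-d}$.

\emph{No turn.} This follows from (\ref{kraft}), since $\varepsilon\le\omega^{-9d}$.

\emph{A turn at $u$ with $\mu_u(K_{u^+})\ge(4e)^d\varepsilon$.} Here (\ref{kraft}) gives $\mu_u(\mathcal G_y\cap K_{u^+})\le4^{-d}\mu_u(K_{u^+})$. We integrate over $\Pi_ux$ and sum over the disjoint cells entered at a first turn.

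\emph{A turn at $u$ with $\mu_u(K_{u^+})<(4e)^d\varepsilon$.} Let $W=B(y,2\sqrt{sd})$. By (i), it contains $B(c_\ell,\omega\sqrt d)$. The density of $\mu_u$ on $F_u\cap W$ is at least $(2\pi s)^{-d/2}e^{-2d}$. Conditions (i)--(iii) thus imply that $u$ is \emph{small}, meaning that:
\begin{itemize}
\item $A_2<\lambda_u\le A_1$ and $\dim E_u\le d^{3/4}$;
\item $|K_u'\cap F_u\cap W|\le\omega^{3d}$;
\item $K_{u^+}\cap F_u\cap W$ contains a convex set of volume at least $1$ and enclosing radius at most $\omega\sqrt d$.
\end{itemize}
Moreover, $\pi(u)\ge e^{-d}$. Both smallness and $\pi(u)$ depend on $x$ only through $\Pi_ux$. By (\ref{kraft}), this part has measure at most
\[
e^{2d}\varepsilon\int\sum_u\pi(u)\mathbf 1\{u\text{ is small}\}\,d\mu ,
\]
where $u$ ranges over the nodes reached from the root without a turn. The sum is the expected number of small nodes visited by the walk started at the root.

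A path meets at most $d+1$ different subspaces. Consider the small nodes on one path of the walk that share a subspace. Their slices $K_u\cap F_u\cap W$ are nested and lie in one flat. The caps cut from them are disjoint, because the walk takes the heavy child each time. Since $d/A_1\le d/\lambda_u$, Lemma \ref{caps} below applies to their closures with $A=A_1$ and $Q=\omega^{3d}$. By (\ref{schoice}), the third part has measure at most
\[
e^{2d}\varepsilon\,(d+1)\,\omega^{6d}\big(C\omega A_1/\sqrt d\big)^d\le\omega^{10d}\big(A_1/\sqrt{sd}\big)^d=\omega^{-d}\le4^{-d}.
\]
Inserting the three bounds into (\ref{sections}) and (\ref{typical}) proves the following.

\begin{prop}\label{two}
Under (\ref{thresholds}), $\PP(\lambda_{(1)}\le A_1,\ \lambda_{(2)}\le A_2)\le C/(\log d)^2$. \qed
\end{prop}

Suppose that $\lambda_{(1)}\lambda_{(2)}\le d/(4\omega^{28})$, and let $A_2$ be the least power of two with $A_2\ge\lambda_{(2)}$. Then $A_2\le2\lambda_{(2)}\le\sqrt d/\omega^{14}$. Hence $A_1=d/(A_2\omega^{14})$ is at least $\sqrt d$ and at least $\lambda_{(1)}$. There are $O(\log d)$ possible values of $A_2$, so our supposition has probability at most $C/\log d$. Lemma \ref{cost}(a) now gives
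\[
\log\theta\ge\E\log(\lambda_{(1)}\lambda_{(2)})-3\ge\Big(1-\frac C{\log d}\Big)\log\frac d{4\omega^{28}}-3 .
\]

\begin{thm}\label{lower}
For all $d\ge2$ and $0<\gamma\le d^{-1/2}$, we have $N_d(\gamma)\ge c\,d\,(\log d)^{-28}\,\gamma^{-d}$. \qed
\end{thm}

\subsubsection{The two auxiliary lemmas}

Neither lemma uses the preceding results. The first says that the mean logarithmic ratio of two log-concave functions cannot come mainly from rare large values.

\begin{lem}\label{regular}
Let $F\ge G$ be integrable log-concave functions on $\R^d$, with $\int G>0$. Let $\rho$ be the probability measure proportional to $G$, and let $L=\log(F/G)$. If $\E_\rho L\le a$, then $\E_\rho L\le C_a\,\E_\rho\min(L,1)$, where $C_a$ depends only on $a$.
\end{lem}

\begin{proof}
Put $\tau=4a+1$ and $\delta=\rho(L\ge\tau)<1/4$. Since $\min(L,\tau)\le\tau\min(L,1)$ and $\delta\le\E_\rho\min(L,1)$, it suffices to show that
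\begin{equation}\label{excess}
\E_\rho(L-\tau)_+\le(3e^\tau+1)\delta .
\end{equation}
We may assume $\delta>0$. Apply (F5) on the interior of $\{G>0\}$ to $f=G\,(\mathbf 1\{L\ge\tau\}-\delta)$. This function never vanishes, so point masses do not occur. Multiplying $F$ and $G$ by the density of a needle preserves log-concavity and leaves $L$ unchanged. We may therefore assume that $G$ is a positive probability density on an open interval, with the same $\delta$.

Let $J=(t_0,t_1)$ be a component of the open set $\{L>\tau\}$. One side of $J$ has mass greater than $1/3$, and by reflection we take it to be the left side. Then $L(t_0)=\tau$. Let $\sigma$ be the right derivative of $\log F$ at $t_0$, so that $F(t)\le F(t_0)e^{\sigma(t-t_0)}$ for all $t$. If $\sigma>0$, integrating to the left of $t_0$ gives $1/3\le F(t_0)/\sigma$. In every case $\sigma\le3e^\tau G(t_0)$. Hence, on $J$,
\[
L(t)-\tau\le3e^\tau G(t_0)(t-t_0)+\log\big(G(t_0)/G(t)\big).
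\]
The hazard rate of $\rho$ is nondecreasing, so $G(t)\ge G(t_0)\rho((t,\infty))$ on $J$. Thus
\[
\int_JG(t_0)(t-t_0)\,d\rho=\int_JG(t_0)\rho((t,t_1))\,dt\le\rho(J).
\]
Concavity gives $\log(G(t_0)/G(t))\le-(t-t_0)G'(t)/G(t)$ almost everywhere. After integration by parts, this term also contributes at most $\rho(J)$. Summing over the components proves (\ref{excess}).
\end{proof}

The second lemma limits how many small caps can be removed one after another, when each stays small on being deepened.

\begin{lem}\label{caps}
Let $d/2\le k\le d$, $\sqrt d\le A\le d$ and $\omega\ge1$. Let $K_1\supset\dots\supset K_m$ be convex bodies in a ball of radius $2d$ in $\R^k$. For unit vectors $e_i$, put
\[
V_i=K_i\cap\{\langle e_i,x\rangle\ge b_i\},\qquad V_i'=K_i\cap\{\langle e_i,x\rangle\ge b_i-d/A\}.
\]
Suppose that the $V_i$ have disjoint interiors and that $|V_i'|\le Q$. Suppose also that each $V_i$ contains a convex body $L_i$ of volume at least $1$ and enclosing radius at most $\omega\sqrt d$. Then $m\le Q^2(C\omega A/\sqrt d)^d$.
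\end{lem}

\begin{proof}
Put $T_i=V_i'-V_i'+\sqrt d\,B_k$. Choose a maximal set of points $x_j\in\sqrt d\,B_k$ for which the sets $x_j+L_i$ are disjoint. By volume there are at most $(C\omega)^d$ of them. By maximality, the sets $x_j+L_i-L_i$ cover $\sqrt d\,B_k$. So the sets $x_j+2(V_i'-V_i')$ cover $T_i$, and (F4) gives $|T_i|\le(C\omega)^dQ$. By (F4) again, the set
\[
\Xi_i=Ae_i+\tfrac d2T_i^\circ\subset B(0,2A)
\]
has volume at least $(C\omega)^{-d}/Q$.

Fix $\xi\in B(0,2A)$, and put $t_j=\min_{V_j}\langle\xi,\cdot\rangle$. Suppose $\xi\in\Xi_i$, and let $x_0\in V_i$ attain $t_i$. For $x\in K_i\setminus V_i'$, the segment from $x_0$ to $x$ contains a point $x'$ with $\langle e_i,x'\rangle=b_i-d/A$. Since $x'-x_0\in T_i$, we have $\langle\xi,x'\rangle\le t_i-d+d/2$. By linearity along the segment, $\langle\xi,x\rangle\le t_i-d/2$.

It follows that $V_j\subset V_i'$ whenever $j\ge i$ and $t_j>t_i-d/2$. There are at most $Q$ such indices $j$, by volume. All the $t_j$ lie in a range of length $8Ad$, which is covered by $17d$ half-open intervals of length $d/2$. In each interval, apply the preceding bound to the first index $i$ with $\xi\in\Xi_i$. We find that $\xi$ lies in at most $17dQ$ of the sets $\Xi_i$. Hence
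\[
m\,(C\omega)^{-d}/Q\le17dQ\,|B(0,2A)|\le17dQ\,(CA/\sqrt d)^d. \qedhere
\]
\end{proof}

\section{Oracle implementation using random tangent cuts}\label{sec:oracle}

The construction has two phases. The first halves the enclosing radius repeatedly while creating little boundary, and stops at about $\sqrt d$ times the target radius. The second finishes each cell with one long sequence of cuts. We assume that $d$ is large, since a grid handles bounded $d$.

Both phases use the same operation. Write $x=(x',x_d)$, fix $r>0$, and put $\phi(x)=\|x'\|^2+2rx_d$. A \emph{site} $z$ defines the half-space $\{g_z\ge0\}$, where
\[
g_z(x)=\langle\nabla\phi(z),x-z\rangle=\phi(x)-\phi(z)-\|x'-z'\|^2 .
\]
Given finitely many sites, cut off their half-spaces in order of decreasing $\phi(z)$. This is a cutting tree. The \emph{winner} of $x$ is the first site whose half-space contains $x$.

For fixed $x$, we describe a site by $w=z'-x'$ and $\tau=\phi(x)-\phi(z)$. Then $g_z(x)=\tau-\|w\|^2$, $dz=dw\,d\tau/(2r)$, and
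\begin{equation}\label{displace}
z-x=\Big(w,\ -\frac{\langle x',w\rangle}r-\frac{\tau+\|w\|^2}{2r}\Big).
\end{equation}
Put $D_x(a)=\{z:\|w\|^2\le\tau\le a\}$. If this set contains a site, it contains the winner of $x$. With $m=(d+1)/2$ and $\nu=r(d+1)/\kappa_{d-1}$, integration gives
\begin{equation}\label{mass}
\nu\,\big|\{z:\|w\|^2+b\le\tau\le a+b\}\big|=a^m\quad(a\ge0,\ b\in\R),\qquad\nu\kappa_d\le Cr\sqrt d .
\end{equation}

\subsection{Halving the radius}

By scaling, let the convex set $K$ lie in $B(0,10)$, and take $r=10$. Let the sites form a Poisson process of intensity $\nu$ on $\R^d$. By (\ref{displace}), $D_x(4)\subset B(x,5)$ for $x\in K$. Also $\|\nabla\phi\|\le40$ on $B(0,15)$.

Take a $1/40$-net of $K$ with at most $801^d$ points. By (\ref{mass}), a net point has a site with $\|w\|^2+1\le\tau\le3$, except with probability $\exp(-2^m)$. Such a site lies in $D_x(4)$ for every $x\in K$ within $1/40$ of the net point. So with probability at least $1/2$, every $D_x(4)$ with $x\in K$ contains a site. Call this event success. On success, the finitely many sites in $B(0,15)$ cut $K$ into cells of enclosing radius at most $5$.

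Fix $x\in K$ and $t>0$, and put $\delta=40t$. We count the cells meeting $B(x,t)$. Let $\tau^*$ be the least value of $\tau$ among the sites with $g_z(x)\ge\delta$. By (\ref{mass}), $\tau^*=\delta+\zeta^{1/m}$ with $\zeta$ standard exponential.

On success, every winner of a point of $K\cap B(x,t)$ satisfies
\[
\|w\|^2-\delta\le\tau\le\tau^*+\delta .
\]
The first inequality follows from the gradient bound. For the second, if $\tau^*\le4$, the site attaining $\tau^*$ lies in $B(0,15)$, so its half-space contains $B(x,t)$. If $\tau^*>4$, success gives $\tau\le4+\delta$.

Let $M\ge1$ be the number of sites satisfying these two inequalities. When the sites are revealed in order of $\tau$, the time $\tau^*+\delta$ is a stopping time. Optional stopping, (\ref{mass}) and Minkowski's inequality give
\[
\E M=\E(\zeta^{1/m}+3\delta)^m\le(1+3\delta)^m .
\]
Conditioning on success at most doubles $\E(M-1)$. The conditional mean of $M$ is therefore at most $(1+3\delta)^{2m}\le e^{Cdt}$. Any ball of radius $t$ that meets $K$ lies in a ball of radius $2t$ centered in $K$, so a bound of this form holds for all centers.

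After rescaling, halving a cell of radius $r_j$ multiplies the expected number of cells meeting a given ball of radius $t$ by at most $e^{Cdt/r_j}$. Start from $\Omega=B(0,R)$ and halve with fresh randomness until the radius bound is at most $r_0\le R$. The reciprocals of the radii used sum to at most $2/r_0$. Integrating over the center of the ball, which ranges over $B(0,R+t)$, gives the following.

\begin{lem}\label{coarse}
Let $R\ge r_0$. The ball $\Omega=B(0,R)$ has a random cutting tree whose leaves $K$ have enclosing radius at most $r_0$, and which satisfies $\E\sum_K|K+tB_d|\le|\Omega|\,e^{C_1dt/r_0}$ for all $t>0$. Here $C_1$ is an absolute constant. \qed
\end{lem}

\subsection{The last sequence of cuts}

Take $R\ge\sqrt d$, $r_0=r=\sqrt d$ and $\eta=2C_1\sqrt d$. Integrating the bound of Lemma \ref{coarse} against $\eta e^{-\eta t}\,dt$, we can fix a tree with
\begin{equation}\label{wills}
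\sum_K\int_{\R^d}e^{-\eta\dist(z,K)}\,dz\le2|\Omega| .
\end{equation}
For each leaf $K$, choose the origin so that $K\subset B(0,r)$. Cut $K$ using Poisson sites of intensity $\nu e^{-\eta\dist(z,K)}$. Represent the cell of a site by the point of $\overline K$ nearest to that site, and represent any leftover cell by a point of $K$. Centroids can only do better in mean square.

Fix $x\in K$. Let $b(x)$ be the supremum, over $0<\tau\le4$, of the average of $\eta\dist(z,K)$ over the ball $\|w\|^2\le\tau$. By (\ref{displace}), $b(x)\le C\sqrt d$. By Jensen's inequality, the average intensity on each of these balls is at least $\nu e^{-b(x)}$. So $D_x(a)$ contains at least $a^me^{-b(x)}$ sites in expectation, for $a\le4$.

Let $(w,\tau)$ now describe the winner, with $\tau=\infty$ if there is none. Then
\[
\PP(\tau>4)\le e^{-d},\qquad\E\min(\tau,4)\le e^{b(x)/m}\,\E\zeta^{1/m}\le1+Cb(x)/d .
\]
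Given any value $\tau\le4$, the density of $w$ is at most $e^{b(x)}$ times the uniform density on its ball. Under the uniform law, $\E\exp(cd\langle x'/r,w\rangle^2)\le2$. Jensen's inequality therefore gives $\E[\langle x'/r,w\rangle^2\mid\tau]\le C(1+b(x))/d$. When $\tau>4$, the squared error is at most $4r^2=4d$. By (\ref{displace}), the expected squared error at $x$ is at most
\begin{equation}\label{error}
1+C(1+b(x))/d .
\end{equation}

It remains to average $b(x)$. By (\ref{displace}), $z$ lies within $4/r$ of $x+Jw$, where $J$ is linear and has norm at most $\sqrt2$. The function $\psi(v)=\dist(x+v,K)$ is convex and nondecreasing along rays from $0$. Each of the following replacements can only increase $\E\psi(Jw)$, for $w$ uniform on a ball of radius at most $2$:
\begin{itemize}
\item replace $w$ by a uniform point on the sphere of radius $2$;
\item replace that point by an isotropic Gaussian vector with mean length $2$;
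\item add independent Gaussian noise to $Jw$ to make its covariance $(9/d)I$.
\end{itemize}
The last two steps use Jensen's inequality. Thus $b(x)\le C+\eta\,\E\dist(x+3Z/\sqrt d,K)$.

Since $K$ lies in a half-space at distance $\dist(y,K)$ from $y$,
\[
\int_K\E\dist\Big(x+\frac{3Z}{\sqrt d},K\Big)dx\le\int\dist(y,K)\,e^{-d\dist(y,K)^2/18}\,dy\le\frac C{\sqrt d}\int e^{-\eta\dist(y,K)}\,dy .
\]
By (\ref{wills}), the average of $b$ over $\Omega$ is at most $C$. By (\ref{error}), the expected mean-square error of the whole tree is at most $1+C/d$.

The total number of sites is Poisson with mean $\Lambda\le2\nu|\Omega|\le CdR^d$. Each $K$ contributes at least $4^me^{-C\sqrt d}\ge d$ to $\Lambda$. So with probability at least $1-1/d$ there are at most $2\Lambda$ sites, and hence at most $3\Lambda$ leaves. Conditioning on this event, we find a tree with at most $CdR^d$ leaves and mean-square error at most $1+C_2/d$, for an absolute $C_2$. Take $R=\gamma^{-1}\sqrt{1+C_2/d}$ and rescale.

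\begin{thm}\label{upper}
For all $d\ge2$ and $0<\gamma\le d^{-1/2}$, we have $N_d(\gamma)\le C\,d\,\gamma^{-d}$. \qed
\end{thm}

\subsection{The enclosing radius}

Now take $R\ge d$ and $r_0=d$. By Lemma \ref{coarse}, we can fix a tree with $\sum_K|K+2B_d|\le C|\Omega|$. For each leaf, choose the origin so that $K\subset B(0,d)$. Use $r=d^{3/2}$ and Poisson sites of intensity $5\nu d\log d$ on $K+2B_d$.

By (\ref{displace}), $\|z-x\|^2\le1+C/d$ for $x\in K$ and $z\in D_x(1+2/d)$. Take a $d^{-3}$-net of $K$ with at most $(3d^4)^d$ points. By (\ref{mass}), a net point has a site with $\|w\|^2+1/d\le\tau\le1+1/d$, except with probability $d^{-5d}$. Since $\|\nabla\phi\|\le3r$ on $K+2B_d$, such a site lies in $D_x(1+2/d)$ for every $x\in K$ within $d^{-3}$ of the net point.

By a union bound and Markov's inequality, some choice of at most $10\nu d(\log d)|K+2B_d|$ sites cuts all of $K$ into cells of enclosing radius at most $\sqrt{1+C/d}$. Here $\nu\kappa_d\le Cd^2$. Summing over $K$ and rescaling gives the following.

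\begin{prop}\label{enclosing}
For all $d\ge2$ and $0<\gamma\le1/d$, we have $N_d^\infty(\gamma)\le C\,d^3(\log d)\,\gamma^{-d}$. \qed
\end{prop}

\section{Parameter efficiency and tree-structured quantization}\label{sec:impact}

\subsection{Parameters needed for a given radius}

Let $f$ and $\mathcal M$ have Lipschitz constants $K_f$ and $K_{\mathcal M}$. For uniform inputs and a tree of RMS radius $\gamma$, the triangle inequality gives
\[
\E\|f(X)-\mathcal M(X)\|\le\sum_\ell w_\ell\|f(c_\ell)-\mathcal M(c_\ell)\|+(K_f+K_{\mathcal M})\gamma .
\]
So when the training points are placed at the centroids, the RMS radius can replace the enclosing radius in a regression bound of the kind in \cite{hwang}.

At $d+1$ parameters per cut, Theorems \ref{lower} and \ref{upper} show that reaching radius $\gamma\le d^{-1/2}$ takes $\#W=d^{2+o(1)}\gamma^{-d}$ parameters. In particular, the radius of a cutting tree decays at best like $\#W^{-1/d}$, as volume alone already forces. For $d\ge2$, the rate $1/\#W$ stated in \cite{hwang} is therefore unavailable when each cut acts on one cell and is paid for separately.

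\subsection{The loss of tree-structured quantization}

The normalized second moment of a partition of $B_d$ with $N$ cells and RMS radius $\gamma$ is $G=\gamma^2(N/\kappa_d)^{2/d}/d$. By Stirling's formula, the best values at high resolution are
\[
G_{\rm unrestricted}=\frac1{2\pi e}\Big(1+\frac{\log d+O(1)}d\Big),\qquad G_{\rm tree}=\frac1{2\pi e}\Big(1+\frac{3\log d+O(\log\log d)}d\Big).
\]
Cutting trees thus reach the same limit $1/(2\pi e)$ as unrestricted quantizers, with a first correction three times as large. At equal distortion, their index is $\log_2d+O(\log\log d)$ bits longer.

\section{Discussion}\label{sec:discussion}

\subsection{The remaining gaps}

We have not optimized the exponent $28$, and we expect that $N_d(\gamma)=\Theta(d\gamma^{-d})$ for $\gamma\le d^{-1/2}$. For the enclosing radius and small $\gamma$, the quantity $\gamma^dN_d^\infty(\gamma)$ lies between $cd$ and $Cd^3\log d$. We conjecture that it is $d^{2+o(1)}$, with one factor of $d$ for the cuts and one for covering every point.

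\subsection{Depth and shared parameters}

Our trees are deep and very unbalanced, so they minimize the number of cells without giving a fast encoder. The lower bound applies to every cutting tree, including the tree obtained by reading the ReLU units of a network in order. It therefore also bounds the number of activation regions needed for a given RMS radius. It does not bound the parameters of such a network, because one unit can cut many cells.

\end{document}
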